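# Rounding the Configuration LP under matroid constraints: When can $1-1/e$ be improved?

Claude

*Autonomous unpublished manuscript*

## Abstract

*In many allocation problems, independent rounding recovers a $1-1/e$ fraction of the value of the Configuration LP. Feige and Vondrák [FOCS 2006] improved this factor for submodular utilities without constraints, and for linear utilities with a knapsack constraint. We ask whether such improvements remain possible when each player's set must be independent in $k$ matroids of her own.*

*For linear utilities an improvement exists for every fixed $k$, and we determine its size: as $k$ grows, the integrality gap is $1-1/e+k^{-\Theta(k^2)}$. Given the fractional solution, the rounding takes randomized polynomial time. This yields approximation algorithms beating $1-1/e$ when the feasible sets of each player are the matchings of a graph or the common independent sets of two matroids.*

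*For monotone submodular utilities the answer is negative. Once $k$ exceeds an absolute constant, the integrality gap is exactly $1-1/e$, even for coverage functions and partition matroids.*

## 1 Introduction

**Allocation with matroid constraints.** We are given $n$ players and a finite set of items. Player $i$ has a monotone utility function $w_i$ with $w_i(\emptyset)=0$. She also has matroids $M_{i,1},\dots,M_{i,k}$ on the items, given by independence oracles. A set is *feasible* for her if it is independent in all $k$ of them. We seek disjoint feasible sets of maximum total utility, and denote this maximum by $OPT$. We study two cases:

- **Linear utilities**, $w_i(S)=\sum_{j\in S}w_{ij}$.
- **Submodular utilities.**

The *integrality gap* of a class of instances is the infimum of $OPT/LP$, where $LP$ is the optimum of the Configuration LP. In both cases it is at least $1-1/e$, for any $k$.

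Feige and Vondrák [6] go beyond $1-1/e$ in two ways. For submodular utilities they recombine two sampled sets, which constraints may forbid. For the Generalized Assignment Problem they replace items by items of smaller total size, and an intersection of matroids has no notion of size. Can either improvement be recovered under a bounded number of matroid constraints?

**Previous work.** The linear case is a Separable Assignment Problem, for which Fleischer, Goemans, Mirrokni and Sviridenko [8] gave a $(1-1/e)$-rounding. See [9] for recent fast algorithms approaching this factor. For $k=1$ the gap is $1$, by the integrality of matroid intersection [14]. For $k=2$ and values in $\{0,1\}$, local search achieves $2/3-\epsilon$ relative to $OPT$ [11]. For general values and $k\ge2$, we know of no earlier guarantee above $1-1/e$.

In the submodular case, the factor $1-1/e$ follows from [4], or from Lemmas 1 and 3 of [6]. Without constraints it was improved in [6, 7], and recently raised to $0.64443$ by Wu and Liu [16]. It is tight for fractionally subadditive utilities [3, 4]. In the standard example the items form a grid $[n]^n$, and player $i$ may use only one hyperplane orthogonal to direction $i$. Expressing this restriction exactly takes a number of matroids that grows with $n$.

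**Our results.** The two cases behave differently.

1. For linear utilities and every $k\geq 2$, a given fractional solution can be rounded with factor $1-1/e+k^{-O(k^2)}$ (Theorem 4).
2. For linear utilities and $k\ge k_0$, where $k_0$ is an absolute constant, the gap is at most $1-1/e+k^{-\Omega(k^2)}$ (Theorem 7). So the exponent above is optimal up to a constant factor.
3. For submodular utilities and $k\ge k_0$, the gap is exactly $1-1/e$ (Theorem 7).

For two matroids, and for matchings, the LP with linear utilities is solvable in polynomial time, so we obtain approximation algorithms (Corollary 6). For $k\ge3$ one also needs a way to solve the LP, such as a demand oracle over feasible sets. The negative results are integrality gaps, and we make no hardness claim. We have not optimized constants: $k_0$ is very large, and the improvement for $k=2$ is very small.

**Techniques.** After independent sampling, an unclaimed item may be blocked by items that only one player has claimed. We pass these blockers to other players, who have room because they lost items to contention. With linear utilities this transfer can be made free of cost. It must succeed in $k$ matroids for each of about $k$ blockers, which accounts for the exponent $k^2$. With submodular utilities the transfer can lose value, and our examples exploit this.

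From [6] we take the use of a second sample and the reduction to balanced solutions with uniform values. Our rule for accepting items, which compares each with the span of its predecessors in a sparse sample, follows contention resolution schemes [2]. The examples start from the grid above, and use a coverage function of the kind in [12]. To enforce the grid approximately with few matroids, we borrow from hardness of approximation: long codes [1], conflicts between local views [5], and sparse consistency graphs [15].

## 2 The Configuration LP

Let $\mathcal I_i$ be the family of feasible sets of player $i$. The relaxation is

$$\max\sum_i\sum_{S\in\mathcal I_i}x_{i,S}\,w_i(S);\qquad \forall j:\ \sum_i\sum_{S\ni j}x_{i,S}\le1,\qquad \forall i:\ \sum_Sx_{i,S}\le 1,\qquad x\ge0 .$$

In Sections 2 and 3 the utilities are linear, and $LP$ is the value of an explicitly given feasible solution. Player $i$ *samples* $S_i$ by choosing each set $S$ with probability $x_{i,S}$, and $\emptyset$ with the remaining probability. Different samples are independent. We write $p_{ij}=\Pr[j\in S_i]$ and $z^+=\max(z,0)$.

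### 2.1 Layered fractional solutions

**Definition 1.** *A fractional solution is $(K,\sigma)$-layered if the following hold.*

- *Each item has a weight $w_j>0$, and $w_{ij}\ge w_j$ whenever $p_{ij}>0$.*
- *The players are partitioned into $K$ layers. For each item $j$ and layer $\ell$, with $U_\ell=\bigcup_{i\in\ell}S_i$ and $\delta=1-e^{-1/K}$,*
$$\Big|\sum_{i\in\ell}p_{ij}-\frac1K\Big|\le\sigma,\qquad \big|\Pr[j\in U_\ell]-\delta\big|\le\sigma .$$

We write $w(\cdot)$ for the weight of a set and $W$ for the weight of all items. *Greedy Rounding* [8] gives each item to the player who values it most among those who sampled it.

**Lemma 2.** *Let $K\ge 1$, $0<\sigma<1/2$ and $\alpha=(\sigma/2)^3$. Either Greedy Rounding has expected value at least $(1-1/e+\alpha^3/16)LP$, or by deletions of items we can obtain, in randomized polynomial time, a $(K,\sigma)$-layered solution with $\mathbb E[W]\ge(1-\sigma)LP$.*

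*Proof.* Let $W_j=\sum_ip_{ij}w_{ij}$, and discard items with $W_j=0$. Fix $j$. Let $P(t)$ and $Q(t)$ be the sums of $p_{ij}$ and of $p_{ij}^2$ over the players with $w_{ij}>t$. One of these players samples $j$ with probability at least

$$1-e^{-P-Q/2}\ \ge\ (1-1/e)P+\tfrac18\big(P(1-P)+Q\big).$$

Here we used $1-e^{-P}\ge(1-1/e)P+P(1-P)/(2e)$ and $1-e^{-Q/2}\ge3Q/8$. Since $\int_0^\infty P=W_j$, Greedy Rounding earns from $j$ at least $(1-1/e)W_j$ plus an excess of $\frac18\int_0^\infty(P(1-P)+Q)$.

Let $w_j$ be the largest $t\ge 0$ with $\sum_{i:w_{ij}\ge t}p_{ij}\ge1-\alpha$, or $0$ if there is none. Call $j$ *regular* if $w_j\ge(1-\alpha)W_j$, and $p_{ij}\le\alpha$ whenever $w_{ij}\ge w_j$. If the first condition fails, the range $t>w_j$ gives excess at least $\alpha(W_j-w_j)/8\ge\alpha^2W_j/8$. If only the second fails, the range $t<w_j$ gives at least $\alpha^2W_j/16$. So the first alternative holds if irregular items contribute at least $\alpha LP$.

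Otherwise delete the irregular items, and remove each $j$ from the sets of players with $w_{ij}<w_j$. The remaining weight is at least $(1-\alpha)^2LP$. Each remaining item has $p_{ij}\le\alpha$ for all $i$, and $\sum_ip_{ij}\ge1-\alpha$.

Put each player in an independent uniformly random layer. The sum $\sum_{i\in\ell}p_{ij}$ has variance at most $\alpha/K$. By Chebyshev's inequality, the probability that it is more than $\sigma/2$ from its mean in some layer is at most $\sigma/2$. Delete $j$ if this happens. For the surviving items both conditions of Definition 1 hold, because $\Pr[j\in U_\ell]$ is within $\alpha/2$ of $1-\exp(-\sum_{i\in\ell}p_{ij})$. ∎

### 2.2 Lost items make room

Order the items by non-increasing weight. For a set $R$, let $R_{<j}$ consist of its elements that precede $j$. Fix a matroid, independent sets $S,T$, a subset $R\subseteq T$ and a number $\theta\ge0$. A set $L$ *frees* $j\in T$ if

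$$j\notin\operatorname{span}\big(\{s\in S\setminus L: w_s\ge\theta w_j\}\cup R_{<j}\big).$$

This property is preserved when $L$ grows, and it does not depend on whether $j\in R$. The next lemma says that when $R$ is light, items of $T$ are freed almost as often as items of $S$ are lost. It allows arbitrary correlations within $L$.

**Lemma 3.** *For any random set $L$, any $\tau\in[0,1]$ and $\theta>0$,*

$$\sum_{j\in T}w_j\big(\tau-\Pr[L\text{ frees }j]\big)^+\le w(R)+\frac1\theta\sum_{s\in S}w_s\big(\tau-\Pr[s\in L]\big)^+ .$$

*If $\theta=0$ and $\Pr[s\in L]\ge\tau$ for all $s\in S$, the left side is at most $w(R)$.*

*Proof.* Fix $t>0$ and let

$$T'=\{j\in T:w_j\ge t,\ \Pr[L\text{ frees }j]<\tau\},\quad S_t=\{s\in S:w_s\ge\theta t\},\quad R_t=\{j\in R:w_j\ge t\}.$$

Extend $T'$ to a maximal independent subset of $T'\cup S_t$ by adding a set $A$. Then $S'=S_t\setminus A$ satisfies $|S'|\le|T'|$.

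Let $N\subseteq T'$ consist of the items not freed by $L$. The independent set $A\cup N$ is spanned by $A\cup(S'\setminus L)\cup R_t$, so $|N|\le|S'\setminus L|+|R_t|$. Taking expectations and using $|S'|\le|T'|$, we get

$$\sum_{j\in T'}\big(\tau-\Pr[L\text{ frees }j]\big)\le|R_t|+\sum_{s\in S_t}\big(\tau-\Pr[s\in L]\big)^+ .$$

Integrate over $t$. ∎

## 3 Linear utilities

Let $k\ge2$ and set

$$b=1000k^4,\quad K=1+k(b+1),\quad\lambda=\frac1{K^2},\quad\gamma=\frac{\lambda^{k+1}}{12K},\quad\epsilon=\frac{(\gamma/4)^{k+1}}{K^2},\quad\sigma=\frac\epsilon{10K}.$$

The following algorithm takes a $(K,\sigma)$-layered solution.

**The Relay Algorithm.**

1. **Roles.** Permute the layers uniformly at random. One layer becomes the *movers*, and $k$ layers $H_1,\dots,H_k$ become the *hosts*. The remaining players are *passive*. Their layers form $k$ *blocks* of $b$ layers each.
2. **Samples.** Each player samples two sets $S_i,T_i$. Let $U$ be the union of the sets $S_i$ of passive players, and $V$ that of movers. Each host or mover forms $R_i\subseteq T_i$ by keeping items independently, with probability $\lambda$ for a host and $\gamma/K$ for a mover. For player $i$, "frees" refers to $S_i,T_i,R_i$, with $\theta=0$ for hosts and $\theta=1/(2k)$ for movers.
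3. **Passive players** take $S_i$.
4. **Hosts.** Host $h$ takes $S_h\setminus(U\cup V)$. She also takes, as *guests*, all items of $R_h$ that $U\cup V$ frees in each of her matroids. Let $G$ be the set of all guests.
5. **Movers.** Mover $i$ starts with $S_i\setminus(U\cup G)$ and scans $R_i$ in order. She *inserts* $j$ if it lies in no set $S_{i'}$, lies in no other mover's $T_{i'}$, and is freed by $U\cup G$ in each of her matroids. In each matroid where $j$ closes a circuit, she evicts from that circuit an item of weight less than $w_j/(2k)$.
6. An item held by several players goes to any one of them.

**Theorem 4.** *For linear utilities and $k\ge2$ matroids per player, any fractional solution can be rounded in randomized polynomial time to an allocation of expected value at least $(1-1/e+k^{-O(k^2)})LP$.*

We first check that the algorithm is well defined. A host's set is feasible, since no guest is spanned by the retained items and the earlier guests. When a mover inserts a freed item $j$, any circuit it closes contains an item of $S_i$ lighter than $w_j/(2k)$. So the evictions are possible and restore feasibility. They cost less than $w_j/2$ in total, and they never remove an earlier insertion.

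Before the insertions, every item of $\bigcup_iS_i$ is held by someone. The inserted items are distinct and lie outside this union. Hence the value of the allocation is at least

$$w\Big(\bigcup_iS_i\Big)+\frac12\,w(\text{inserted items}).\tag{1}$$

Let $C_m$ be the union of the sets $U_\ell$ in block $m$. Let $G_m$ consist of the items that lie in $R_h$ for some $h\in H_m$ and are freed by $V\cup C_m$ in all matroids of $h$. Then $C_m\subseteq U$ and $G_m\subseteq G$.

Let $\mathcal F$ denote the roles together with the sets $S_i$ of all movers and hosts. Given $\mathcal F$, the pairs $(C_m,G_m)$ are mutually independent, and independent of the movers' sets $T_i,R_i$.

**Lemma 5.** *For each $m$ there is a set $B_m\subseteq V$, determined by $\mathcal F$, such that $\mathbb E[w(B_m)]\le24k^2W/(bK)$ and*

$$\Pr[z\in G_m\setminus C_m\mid\mathcal F]\ge\gamma\qquad\text{for all }z\in V\setminus B_m .$$

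*Proof.* Consider $h\in H_m$, her sets $S_h,T_h,R_h$, and $z\in T_h$. A layer $\ell\ne H_m$ *serves* $z$ in a matroid of $h$ if

$$\Pr_{U_\ell}[\,U_\ell\text{ frees }z\text{ and }z\notin U_\ell\,]\ge\lambda .$$

Call $(h,z)$ *ready* if, in each matroid of $h$, either $V$ frees $z$ or at least $k$ layers of block $m$ serve $z$.

We bound the weight of the items $z\in T_h\cap V$ that fail this condition in a fixed matroid. Condition on $H_m,S_h,T_h,R_h$ and on the collection of $b+1$ layers formed by block $m$ and the movers. The mover layer is uniform in this collection. If $z$ fails, at most $k$ layers of the collection serve it. So the probability that $z\in V$ fails and the mover layer serves it is at most $k(\delta+\sigma)/(b+1)$.

If the mover layer $\ell$ does not serve $z$, then

$$\Pr[z\in U_\ell,\ U_\ell\text{ does not free }z]\le\delta+\sigma-\Pr[U_\ell\text{ frees }z]+\lambda .$$

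By Lemma 3 with $\tau=\delta-\sigma$, the weighted sum of these probabilities is at most $w(R_h)+(2\sigma+\lambda)w(T_h)$. Averaging over $R_h$, the expected failing weight is at most

$$\Big(\frac{2k}{bK}+2\lambda+2\sigma\Big)w(T_h)\le\frac{3k}{bK}\,w(T_h).$$

The sets $T_h$ of one layer have expected total weight at most $2W/K$. Define

$$u(z)=\sum_{h\in H_m}\Pr[z\in T_h,\ (h,z)\text{ not ready}\mid\mathcal F].$$

Summing over matroids and hosts gives $\mathbb E\sum_{z\in V}w_zu(z)\le6k^2W/(bK^2)$. Therefore $B_m=\{z\in V:u(z)>1/(4K)\}$ has the claimed expected weight.

Now fix $\mathcal F$ and $z\in V\setminus B_m$. The events "$z\in T_h$ and $(h,z)$ is ready", for $h\in H_m$, are independent, and their probabilities sum to at least $1/(2K)$. Readiness does not depend on whether $z\in R_h$. So with probability at least $1-e^{-\lambda/(2K)}\ge\lambda/(4K)$, some ready pair $(h,z)$ has $z\in R_h$.

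Fix such an $h$. For each of her matroids in which $V$ does not free $z$, choose a serving layer in block $m$. Each matroid has at least $k$ options, so the layers can be chosen distinct. With probability at least $\lambda^k$, each chosen layer frees $z$ in its matroid and misses $z$. Independently, the other layers of the block miss $z$ with probability at least $e^{-b/K}-b\sigma\ge1/3$. The product of the three bounds is $\gamma$. ∎

*Proof of Theorem 4.* Consider a layered solution. Condition on $\mathcal F$ and on all the movers' sets $T_i,R_i$. Put

$$L_m=C_m\cup G_m,\qquad\kappa=1-e^{-b/K},\qquad\tau=\kappa-b\sigma+\gamma .$$

Each item lies in $C_m$ with probability within $b\sigma$ of $\kappa$. So for a mover $i$, each $s\in S_i$ lies in $L_m$ with probability at least $\tau-\gamma$. By Lemma 5, this probability is at least $\tau$ if $s\notin B_m$.

Call $j\in T_i$ *weak* if, for some $m$, the set $L_m$ frees $j$ in $M_{i,m}$ with probability less than $\tau-\gamma/2$. By Lemma 3, the weak items of $T_i$ have weight at most

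$$\sum_{m=1}^k\Big(\frac2\gamma\,w(R_i)+4k\,w(S_i\cap B_m)\Big).$$

For any item, the expected number of pairs of movers whose sets $S_i$ both contain it is at most $2/K^2$. Hence, summing over movers and removing the conditioning,

$$\mathbb E\sum_iw(S_i\cap B_m)\le\mathbb E[w(B_m)]+\frac{2W}{K^2}\le\frac{25k^2W}{bK}.$$

The expected total weight of weak items is thus at most $(4k/K+1/10)W/K$.

Call $j\in T_i$ *clean* if it lies in no set $S_{i'}$ of a mover or host, and in no other mover's $T_{i'}$. Given $j\in T_i$, this fails with probability at most $2(k+2)/K$. The movers' sets $T_i$ have expected total weight at least $(1/K-\sigma)W$. So the items that are clean and not weak have expected total weight at least $W/(2K)$.

Neither property depends on whether $j\in R_i$. Such an item therefore belongs to $R_i$ with probability $\gamma/K$. Under our conditioning, it satisfies for each $m$

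$$\Pr[L_m\text{ frees }j\text{ in }M_{i,m},\ j\notin C_m]\ge\tau-\gamma/2-(\kappa+b\sigma)\ge\gamma/4 .$$

These $k$ events are independent. If they all occur and $j\in R_i$, then $j$ is inserted. By (1), the expected value of the allocation is at least

$$\Big(1-\frac1e-K\sigma\Big)W+\frac12\cdot\frac W{2K}\cdot\frac\gamma K\Big(\frac\gamma4\Big)^k=\Big(1-\frac1e+\frac{9\epsilon}{10}\Big)W .$$

For a general solution, run Greedy Rounding, run the Relay Algorithm on the solution from Lemma 2, and return the better allocation. The improvement over $1-1/e$ is at least $\min(\epsilon/2,\alpha^3/16)=k^{-O(k^2)}$. ∎

**Note.** The matroids of player $i$ are used only on $S_i\cup T_i$, so they may be chosen after these sets are sampled. Suppose her feasible sets are the independent sets of a graph with no induced $K_{1,k+1}$. Then $S_i\cup T_i$ induces a bipartite graph of degree at most $k$. Its edges split into $k$ matchings, each of which defines a partition matroid, and Theorem 4 applies. Line graphs are covered with $k=2$.

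**Corollary 6.** *There is an absolute constant $\epsilon_0>0$ such that the following problem has a randomized polynomial-time $(1-1/e+\epsilon_0)$-approximation: utilities are linear, and each player's feasible sets are either the common independent sets of two matroids or the matchings of a graph whose edges are the items.*

*Proof.* Separation for the dual LP is weighted matroid intersection or weighted matching. Both are solvable in polynomial time [14], so the ellipsoid method gives an optimal solution of polynomial support. Apply Theorem 4 and the note with $k=2$. ∎

## 4 Integrality gaps

A partition matroid here allows at most one item from each part. The parameters of this section are unrelated to those of Section 3.

**Theorem 7.** *There is an absolute constant $k_0$ such that for every $k\ge k_0$, the following instances exist with $k$ partition matroids per player.*

1. *An instance in which all players have the same linear utility, and $OPT\le(1-1/e+k^{-\Omega(k^2)})LP$.*
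2. *For every $\epsilon>0$, an instance with coverage utilities and $OPT\le(1-1/e+\epsilon)LP$.*

Both parts use the same items and matroids. We develop two tools, then describe the instance, and then bound $OPT$ by putting prices on the items.

### 4.1 Confining a player to one row

Consider a ground set $[n]\times\Omega$, where $\Omega=\Omega'\times\Gamma\times\{0,1\}^n$ is a finite set of *slots*. *Row* $a$ is $\{a\}\times\Omega$. Let $q(\omega)$ be the last component of a slot $\omega$, and let $\omega^b$ be the slot obtained by flipping bit $b$ of $q(\omega)$. Each slot has two *columns*:

$$\text{straight: }\{(b,\omega):b\in[n]\},\qquad\text{twisted: }\{(b,\omega^b):b\in[n]\}.$$

The columns of either kind partition the ground set.

To *compare* two disjoint columns at $q\in\{0,1\}^n$ means to impose one constraint for each $c\in\{0,1\}$. The constraint allows at most one element in total from the rows $b$ with $q_b=c$ in the first column and the rows $b$ with $q_b\ne c$ in the second. Comparisons have three properties.

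- Every row satisfies both constraints.
- If a set satisfies them and meets the two columns in rows $a$ and $b$, then $q_a=q_b$.
- Comparisons involving pairwise disjoint columns form a single partition matroid.

For $b\ne a$, the *$a$-witness* of $(b,\omega)$ is the unique $\omega^*\in\{\omega,\omega^b\}$ with $q(\omega^*)_a\ne q(\omega^*)_b$. An element lies in one of the two columns of its witness. So in a set that meets each column at most once, at most two elements share an $a$-witness.

**Lemma 8.** *For every $0<\eta<1/2$ and every $n$, there is a finite set $\Gamma$ with the following property. For any $\Omega'$, there are $(1/\eta)^{O(1)}$ partition matroids on $[n]\times\Omega$ in which every row is independent. Every common independent set meets each column at most once, and has at most $\eta|\Omega|$ elements outside some row. The bound on the number of matroids does not depend on $n$.*

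*Proof.* We use two standard facts.

- There is a non-adaptive test that makes six queries to a function $F:\{0,1\}^n\to\{0,1\}$, each query being uniformly distributed. It always accepts the dictators $q\mapsto q_a$. It rejects any $F$ with probability at least $c_0$ times its relative distance from the nearest dictator, where $c_0>0$ is absolute. This is the BLR+NAE test [13, §7.1].
- On any number of vertices there is a regular multigraph of degree $P^{O(1)}$ whose nontrivial normalized eigenvalues have absolute value at most $\lambda=1/(P-1)$. Its tensor product with $K_P$ is $P$-partite and obeys the same bound. By the expander mixing lemma, any two vertex sets of density greater than $\lambda$ in this product are joined by an edge [10].

Choose $r=O(\eta^{-2})$ so that $\beta=\ln(2/\eta)/r$ satisfies $\beta(1+1/c_0)\le\eta/4$. Choose $P=O(r/\eta)$ so that $\lambda(6r+1)\le\eta/4$. An element of $\Gamma$ consists of a *side* in $[P]$ and the random choices for $r$ independent runs of the test. Write $N=|\Omega|$.

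Each slot $\omega$ carries $6r+1$ *occurrences* of strings: $q(\omega)$ and its $6r$ queries. Every string $q$ has equally many occurrences, divided equally among the sides. Place the $P$-partite graph above on them, with the sides as parts. For each edge, taken in both directions $(\omega,\omega')$, compare each column of $\omega$ with the straight column of $\omega'$ at $q$.

Group these comparisons by the two sides and by the kind of the first column. Each group is a bipartite multigraph of degree $(1/\eta)^{O(1)}$ on pairwise disjoint columns. Splitting each group into matchings gives $(1/\eta)^{O(1)}$ partition matroids in all. Two more matroids allow one element per column.

Let $X$ be a common independent set, and assume $|X|>\eta N$. An occurrence of $q$ in $\omega$ *votes* $q_b$ if $(b,\omega)\in X$. Set $F(q)=c$ if more than a $\lambda$-fraction of the occurrences of $q$ vote $c$. The comparisons ensure that at most one $c$ qualifies. If neither does, leave $F(q)$ undefined.

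At most $2\lambda(6r+1)N\le\eta N/2$ votes fail to equal a defined value of $F$. So in at least $\eta N/2$ slots, all $r$ runs see only defined values and accept. A single run therefore does so with probability at least $(\eta/2)^{1/r}\ge1-\beta$. It follows that $F$ is undefined on at most a $\beta$-fraction of the strings, and any completion is within $\beta/c_0$ of a dictator. Hence, for some $a$, we have $F(q)=q_a$ for all but an $\eta/4$-fraction of the strings.

Suppose $F(q)=q_a$, and let $\omega$ be the $a$-witness of an element of $X$, with $q(\omega)=q$. By the comparisons, this occurrence has no neighbor that votes $q_a$. Such occurrences are therefore at most a $\lambda$-fraction of the occurrences of $q$. In total there are at most $\eta N/4+\lambda(6r+1)N\le\eta N/2$ witnesses. So $X$ has at most $\eta N$ elements outside row $a$. ∎

### 4.2 Random pointers

**Lemma 9.** *Fix $C\ge1$, $D\ge1000C$ and $\zeta>0$, and let $\eta_0=(2^{16}C)^{-4}$. Let $A,A'$ be sets of size $N$, with $A'$ divided into a fixed number of equal cells. Each $\omega\in A$ has $D$ target cells, which are independent and uniform when $\omega$ is uniform. Choose independent uniformly random bijections $\pi_1,\dots,\pi_D:A\to A'$, subject to $\pi_s(\omega)$ lying in the $s$-th target cell of $\omega$.*

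*With probability tending to $1$ as $N\to\infty$, the following holds for all $W\subseteq A$ with $|W|\le\eta_0N$ and all $Z\subseteq A'$. If each $\omega\in W$ has $\pi_s(\omega)\in Z$ for at least $D/8$ values of $s$, then $|W|\le|Z|/C+\zeta N$.*

*Proof.* Fix $W,Z$ with $|W|=\mu N$, $\zeta<\mu\le\eta_0$ and $|Z|\le C\mu N$. Call a cell *dense* if $Z$ has density above $\sqrt\mu$ in it. At most a $C\sqrt\mu$-fraction of the cells are dense. So the fraction of $A$ with at least $D/16$ dense targets is at most

$$2^D(C\sqrt\mu)^{D/16}\le\mu^{D/64}\le\mu/2 .$$

If $(W,Z)$ is a violation, then at least half of the elements of $W$ each have at least $D/16$ images that lie in $Z$ and outside the dense cells. Any $h$ specified images do so with probability at most $\mu^{h/2}$. Since $\mu\le2^{-64}$, the probability of a violation is at most

$$2^{|W|}\big(2^D\mu^{D/32}\big)^{|W|/2}\le\big(2\mu^{D/128}\big)^{|W|}.$$

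For a given $|W|$ there are at most $(e/\mu)^{(C+1)|W|}$ pairs $(W,Z)$. The product of these two bounds is at most $\mu^{(D/128-2C-3)|W|}\le2^{-\zeta N}$. Sum over the at most $N$ values of $|W|$. ∎

### 4.3 The instance

For an integer $g\ge16$, put

$$C=600g,\qquad\eta_0=(2^{16}C)^{-4},\qquad\eta=\frac{\eta_0}{2g},\qquad D=g^c,\qquad\nu=e^{-D/72}.$$

Here $c$ is an absolute integer constant, large enough that for every $g\ge16$ we have $D\ge1000C$ and $(6D+1)\nu\le\eta$, and Lemma 8 uses at most $D$ matroids. Fix $\zeta>0$, a number of *levels* $L$, and a number of players $n$ divisible by $g$. Divide the players into $g$ equal *groups*. Finally, let $M$ be a sufficiently large multiple of the integer $1/\eta$.

**Items.** At level $t\in[L]$ there is one item for each choice of

- a *point* $u\in[n]^n$ and *keys* $v^1,\dots,v^{2D}\in[n]^n$;
- two groups $\Theta,\Theta'$, possibly equal;
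- an element of $[Mg^t]\times\Gamma\times\{0,1\}^n$.

For player $i$, the row of an item is $u_i$ and its slot is all the other data. Let $N_t$ be the number of slots at level $t$, so that $N_{t+1}=gN_t$. Items at level $t$ have weight $1/N_t$. Thus each row has weight $1$ at each level.

An item has $3D$ *targets* in $[n]^n$, in three families:

- *far* targets, $1\le s\le D$: the key $v^s$;
- *near* targets, $D<s\le2D$: the point $u$, with its coordinates in $\Theta$ replaced by those of $v^s$;
- *own* targets, $2D<s\le3D$: the point $u$.

**Matroids.** Fix a player $i$. The *line* of an element of $[n]^n$ is obtained by deleting coordinate $i$. A slot determines the line of its point and the lines of its targets. Call a slot an *anchor* if $i\in\Theta$. Level $t+1$ has $N_t$ anchors, which we divide into equal cells according to $\Theta'$ and the line.

For $t<L$ and $s\le3D$, choose a *pointer* $\pi_s$: a bijection from the slots of level $t$ to the anchors of level $t+1$. We require that $\pi_s(\omega)$ has the line of the $s$-th target of $\omega$, and that its group $\Theta'$ is the group $\Theta$ of $\omega$. Subject to this, the pointers are uniform and independent.

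Compare each column of $\omega$ with the straight column of $\pi_s(\omega)$ at $q(\omega)$. This takes one partition matroid for each choice of $s$, kind of column and parity of $t$. Also impose the matroids of Lemma 8 at every level, taking direct sums over the levels. Altogether the player has at most $13D$ matroids.

Divide the slots of level $t$ into *classes*, separately for each family:

- for the far family, according to $\Theta$;
- for the near family, according to $\Theta$ and the coordinates of the line outside $\Theta$;
- for the own family, according to $\Theta$ and the line.

The $D$ pointers of a family map each class onto a union of cells, and different classes go to disjoint unions. Within a class, the target cells are independent and uniform. So Lemma 9 applies to each class as $M\to\infty$.

**Utilities.** In the *linear case*, the utility of a set is its weight. In the *coverage case*, let $\rho_{a,t}(X)$ be the weight of $X$ in player $i$'s row $a$ at level $t$, and set

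$$w_i(X)=\sum_{t=1}^L\Big(1-\prod_{a=1}^n\big(1-\rho_{a,t}(X)\big)\Big).$$

Each summand is the probability that $X$ meets a set formed by choosing one uniform item from each row independently. So $w_i$ is a coverage function.

The items of all levels with $u_i=a$ form a feasible set for player $i$, and it has utility $L$ in both cases. Giving each of these sets the value $x_{i,S}=1/n$ shows that $LP\ge nL$.

### 4.4 Bounding the integral optimum

A *profile* specifies a row $a_{i,t}$ for each player and level. We set $a_{i,L+1}=a_{i,L}$, and let $\phi_t$ be the fraction of players with $a_{i,t}\ne a_{i,t+1}$. The following notions are relative to a profile.

- An element $u\in[n]^n$ is *$t$-open* if $u_i\ne a_{i,t}$ for all $i$. A line is $t$-open if this holds for all its coordinates.
- An item of level $t$ is *unclaimed* if its point is $t$-open. It is *single* if $u_i=a_{i,t}$ for exactly one $i$.
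- A family of targets of an item at level $t$ *succeeds* if at least $D/4$ of them are $(t+1)$-open. The item is *firm* if some family succeeds.
- The *discounted* items are the firm single items in the linear case, and all single items in the coverage case.

A uniform key is open with probability $(1-1/n)^n\ge1/3$. By Hoeffding's inequality, the far family fails for at most a $\nu$-fraction of the choices of $v^1,\dots,v^D$. Its success depends on no other component of the item.

For player $i$, an anchor of level $t+1$ is *spoiled* if its line is $(t+1)$-open but its item in row $a_{i,t+1}$ is not discounted. A slot of level $t$ is *exceptional* if at least $D/8$ of its pointers lead to spoiled anchors. Put $\xi=2^{3D}g^{-D^2/16}$ in the linear case, and $\xi=0$ in the coverage case.

**Lemma 10.** *For large $M$, the pointers can be chosen so that the conclusion of Lemma 9 holds in every class and, for every profile, player and $t<L$, the fraction of exceptional slots is at most $\xi+3D\nu\phi_{t+1}+\zeta$.*

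*Proof.* In the coverage case no anchor is spoiled. In the linear case, the item in question is single, so it is not firm. There are two kinds of spoiled anchors.

Suppose first that the line is also $(t+2)$-open. Since $i\in\Theta$, a near target can fail to be $(t+2)$-open only in its $n/g$ replaced coordinates. Over the choice of keys, this has probability at most $1/g$, independently for the $D$ near targets. Hence spoiled anchors of this kind have density at most $2^Dg^{-3D/4}\le g^{-D/2}$ in each cell.

The expected fraction of slots with at least $D/8$ pointers to such anchors is at most $2^{3D}(g^{-D/2})^{D/8}=\xi$. Exchanging two images of one pointer changes the number of these slots by at most two. By Azuma's inequality for random permutations, the fraction is at most $\xi+\zeta$ with probability tending to $1$.

Suppose next that the line is not $(t+2)$-open. Then one of its coordinates $i'$ equals $a_{i',t+2}\ne a_{i',t+1}$, which holds for at most a $\phi_{t+1}$-fraction of the lines. The far family must also fail. So there are at most $\nu\phi_{t+1}N_t$ spoiled anchors of this kind, and at most $3D\nu\phi_{t+1}N_t$ slots point to any of them.

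The numbers of profiles and classes do not depend on $M$, so a union bound completes the proof. ∎

Fix such pointers and any feasible allocation $X_1,\dots,X_n$. By Lemma 8, there is a profile such that at each level $t$, the set $X_i$ has weight at most $\eta$ outside row $a_{i,t}$. Define the following weights at level $t$:

- $d_{i,t}$, of the discounted items in row $a_{i,t}$;
- $\ell_{i,t}$, of those among them that are missing from $X_i$;
- $y_{i,t}$, of the firm items of $X_i$ outside row $a_{i,t}$.

Note that $y_{i,t}\le\eta$. The next lemma shows that a player who takes firm items outside her row, or changes her row, must give up much more weight in discounted items.

**Lemma 11.** *For every player $i$ and every $t<L$,*

$$y_{i,t}+\eta\cdot\mathbf 1[a_{i,t}\ne a_{i,t+1}]\le\frac{\ell_{i,t}+\ell_{i,t+1}}{100}+E_t,\qquad\text{where }E_t=2\xi+6D\nu\phi_{t+1}+8\zeta .$$

*Proof.* Let $a=a_{i,t+1}$. Let $Y\subseteq X_i$ be any set of firm items of level $t$ outside row $a$, of weight at most $2\eta$. We claim that

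$$w(Y)\le\ell_{i,t+1}/100+E_t.\tag{2}$$

Assign each item of $Y$ to its first successful family, in the order far, near, own. Fix a family, and let $W$ be the set of non-exceptional $a$-witnesses of its items. A witness has the same keys and target lines as its item.

The set $W$ has density at most $\eta_0$ in every class of the family. For the far family, this holds because a class has $N_t/g$ slots and $|W|\le2\eta N_t$. For the other families, it holds because the far family fails throughout $W$, and $\nu\le\eta_0$.

Let $Z$ be the set of anchors of level $t+1$ whose item in row $a$ is discounted and missing from $X_i$. Then $|Z|\le g\,\ell_{i,t+1}N_t$. For $\omega\in W$, the comparisons exclude every item $(a,\pi_s(\omega))$ from $X_i$. At least $D/4$ pointers of the family lead from $\omega$ to $(t+1)$-open lines, and fewer than $D/8$ lead to spoiled anchors. So at least $D/8$ lead into $Z$.

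Applying Lemma 9 in each class and summing gives $|W|\le(\ell_{i,t+1}/600+\zeta)N_t$. Add the bounds for the three families and the bound of Lemma 10 for exceptional slots. Since at most two items share a witness, we obtain (2).

If $a_{i,t}=a$, apply (2) to the items counted by $y_{i,t}$.

If $a_{i,t}\ne a$, the left side of the lemma is at most $2\eta\le10^{-3}$, so we may assume $\ell_{i,t}<1/10$. The firm single items in row $a_{i,t}$ are discounted, and they have weight at least $(1-\nu)(1-1/n)^{n-1}>3/10$. So $X_i$ contains more than $1/5$ of weight in such items. Apply (2) to a subset of them of weight exactly $2\eta$. ∎

*Proof of Theorem 7.* Set the price per unit of weight to $0$ for firm unclaimed items, to $4/5$ for discounted items, and to $1$ for all others.

Consider an unclaimed item of level $t$ that is not firm. Its own family fails, so its point is $t$-open but not $(t+1)$-open. Its far family also fails. Such items therefore have total weight at most $n\nu\phi_t$. The total price of level $t$ is at most

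$$n\big(1-(1-1/n)^n\big)-\frac15\sum_id_{i,t}+n\nu\phi_t.\tag{3}$$

We claim that the utility of $X_i$ at level $t$ exceeds its price at that level by at most

$$\frac{d_{i,t}-\ell_{i,t}}5+y_{i,t}+\frac{\ell_{i,t}}{100}.\tag{4}$$

In the linear case this holds because every item priced below its weight is firm, and those in row $a_{i,t}$ are discounted.

In the coverage case, let $\rho$ and $\rho'\le\eta$ be the weights of $X_i$ inside and outside row $a_{i,t}$. The utility at this level is at most $\rho+(1-\rho)\rho'$. The term $\rho$ exceeds the price of the items inside the row by $(d_{i,t}-\ell_{i,t})/5$. If $\rho\ge1/5$, the items outside the row earn at most $4/5$ per unit of weight. Then only those of price zero earn more than their price, and they are firm. If $\rho<1/5$, then $\ell_{i,t}\ge1/e-1/5>1/10$, and so $\rho'\le\ell_{i,t}/100$. This proves (4).

The sets $X_i$ are disjoint. Hence their total utility is at most the sum of (3) over levels plus the sum of (4) over players and levels. Bound $y_{i,t}$ by Lemma 11 for $t<L$, and by $\eta$ for $t=L$. In the resulting sum:

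- the terms $d_{i,t}$ cancel;
- each $\ell_{i,t}$ has coefficient at most $-1/5+3/100<0$;
- each $\phi_t$ with $t<L$ has coefficient at most $n((6D+1)\nu-\eta)\le0$, and $\phi_L=0$.

Dividing by $LP\ge nL$, we obtain

$$\frac{OPT}{LP}\le1-\Big(1-\frac1n\Big)^n+2\xi+8\zeta+\frac1L .$$

The number of matroids, at most $13g^c$, does not depend on $n$, $L$ or $\zeta$. So the right side can be brought arbitrarily close to $1-1/e+2\xi$. Let $k_0=13\cdot16^c$, and add free matroids as needed to reach exactly $k$.

In the coverage case $\xi=0$, and $g=16$ proves part 2. In the linear case, take the largest $g$ with $13g^c\le k$. Then $D=\Omega(k)$ and $g=k^{\Omega(1)}$, so $\xi=2^{3D}g^{-D^2/16}=k^{-\Omega(k^2)}$. This proves part 1. ∎
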